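# Short Proofs for Single Point Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripuraneni and Mackey showed that the Lasso has worst-case risk of order at least $\lambda^2\|x_\star\|_{(s)}^2$ at a fixed test point $x_\star$, and they stated a matching upper bound. Their proof uses support recovery and restricted eigenvalue theory. We give a proof whose only concentration inputs are Gaussian and chi-squared tail bounds. The lower bound, which we obtain in full, follows by choosing a signal that the Lasso estimates as exactly zero. We prove the upper bound for $n\ge p+4$ and show that, as stated, it is false for $n\le p+3$. We also give short proofs of their other three theorems, one of which needs a modified estimator.

## 1 Introduction

Suppose that we observe $n$ independent pairs from the linear model

$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad \mathbb E\epsilon_i=0,\qquad \epsilon_i\text{ independent of }x_i\in\mathbb R^p, \tag{1}$$

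written $y=X\beta_0+\epsilon$, and wish to predict at one known point $x_\star$. Tripuraneni and Mackey (2020), henceforth TM, showed that regularized estimators can do poorly at this task and that estimators tailored to $x_\star$ can do better.

Of their four theorems, the two-sided Lasso bound (their Theorem 2) draws on the most machinery, and we treat it as the main one. Its proof locates the support of the Lasso and then estimates the bias of each coordinate. This raises a question: **does a worst-case bound need such a detailed description of the Lasso?** It does not. A single elementary event gives the lower bound and the main term of the upper bound.

Section 2 treats ridge regression and the Lasso, and determines exactly when the stated Lasso upper bound is true. Section 3 treats the two transductive estimators. The proofs are in the appendices. The proof of the main theorem is Appendix C.1, and it uses none of our other results.

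### 1.1 Related Work

TM's is the only earlier proof of the Lasso theorem that we know. It combines:

- a support recovery theorem, with incoherence verified for Gaussian designs (Wainwright, 2019, Ch. 7);
- the restricted eigenvalue and deviation theorems of Bellec, Lecué and Tsybakov (2018);
- a coordinatewise bias expansion and a separate sup-norm inequality.

We invoke none of these results. We keep TM's idea of aligning the signs of $\beta_0$ with those of $x_\star$, and their use of a crude error bound on a rare event.

Our other ingredients also have precedents. The criterion for the Lasso to vanish is classical. Wüthrich and Zhu (2019) use the Lasso's failure to select small coefficients to bound from below the omitted variable bias of Lasso-based inference, and this is the closest antecedent of our lower bound. The sup-norm step in our upper bound is a shortened form of the coherence argument of Lounici (2008).

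Large signals are known to cause unbounded Lasso error when basis pursuit fails (Celentano, Montanari and Wei, 2020; Bellec, 2025). Our counterexample applies this mechanism on a rare event and extends it to nearly square designs of full column rank. Guo et al. (2024) handle rare designs by Hölder's inequality and by switching estimators, and we use both devices.

### 1.2 Problem Setup

The risk of a prediction $\hat y$ at a deterministic point $x_\star$ is

$$\mathcal R(\hat y)=\mathbb E\big[(\hat y-\langle x_\star,\beta_0\rangle)^2\big].$$

Model (1) holds throughout. Section 2 uses the first assumption below and Section 3 uses the second. Both come from TM.

**Assumption 1 (Gaussian Model).** The $x_i$ are i.i.d. $N(0,I_p)$, and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.

**Assumption 2 (Sub-Gaussian Model).** The $x_i$ share a covariance $\Sigma$ with eigenvalues in $[C_{\min},C_{\max}]\subset(0,\infty)$ and $\Sigma_{jj}\le1/2$. For some $\kappa\ge1$ and all $v$, we have $\mathbb Ee^{v^\top x_i}\le e^{\kappa^2v^\top\Sigma v/2}$. Each $\epsilon_i$ is sub-Gaussian with variance parameter $\sigma^2$.

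We write $\Sigma_n=X^\top X/n$ and $\Omega=\Sigma^{-1}$. The set of $s$-sparse vectors is $\mathbb B_0(s)$, and $\|x\|_{(s)}=\max_{|J|\le s}\sum_{j\in J}|x_j|$.

## 2 Risk Bounds for Regularized Prediction

In this section $\hat y=\langle x_\star,\hat\beta\rangle$ for a penalized least squares estimate $\hat\beta$.

### 2.1 Bounds for Ridge Prediction

Let $\hat\beta_R$ minimize $\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2$. The following is proved in Appendix B.

**Theorem 1.** Under Assumption 1, for all $n$, $p$ and $\lambda>0$,

$$\mathbb E\langle x_\star,\hat\beta_R-\beta_0\rangle^2\ge\Big(\frac{\lambda}{\lambda+n}\Big)^2\langle x_\star,\beta_0\rangle^2 .$$

This implies TM's Theorem 1, which assumes $n\ge p\ge20$ and has the smaller factor $\frac14\big(\frac{\lambda}{\lambda+7n}\big)^2$.

### 2.2 Bounds for Lasso Prediction

Let $\hat\beta_L$ minimize $\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1$, and put

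$$R_{\rm all}=\sup_{\beta_0\in\mathbb B_0(s)}\mathbb E\langle x_\star,\hat\beta_L-\beta_0\rangle^2 .$$

Let $R_{\rm small}\le R_{\rm all}$ be the same supremum restricted to $\|\beta_0\|_\infty\le\lambda$.

**Theorem 2 (Main Theorem).** There are universal constants $c_1,c_2,c_3>0$ with the following property. Under Assumption 1, let $s\ge1$ be an integer, and suppose that

$$\lambda\ge(8+2\sqrt2)\,\sigma\sqrt{\log(2ep)/n},\qquad n\ge c_1s^2\log(2ep).$$

Then for every $x_\star$,

$$c_2\lambda^2\|x_\star\|_{(s)}^2\le R_{\rm small}\le c_3\lambda^2\|x_\star\|_{(s)}^2 .$$

If $n\ge p+4$, then also $R_{\rm all}\le c_3\lambda^2\|x_\star\|_{(s)}^2$.

These are TM's conditions on $\lambda$ and $n$, and we do not need their condition $p\ge20$. They state the bound on $R_{\rm all}$ without requiring $n\ge p+4$. The next result, proved in Appendix C.2, shows that the requirement is necessary.

**Proposition 3.** Under Assumption 1, let $p\ge2$, $s\ge1$, $\lambda>0$ and $x_\star\ne0$. If $n\le p+3$, then $R_{\rm all}=\infty$.

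Two comments relate these results to TM's statement. First, their hypotheses allow $n\le p+3$, for instance when $s=1$ and $n=p$ is large. The gap in their proof is that a moment bound derived for coefficients of size $\lambda$ is later applied to all of $\mathbb B_0(s)$. Second, they allow $s=0$. There the lower bound is trivial and the upper bound fails for $x_\star\neq0$ (Appendix C.2). Theorem 2 therefore proves each of their inequalities in every nontrivial case where it is true.

The proof works on the event that $\Sigma_n$ is entrywise close to the identity and $\|X^\top\epsilon/n\|_\infty\le0.9\lambda$. On this event, a sparse signal with entries $\pm\lambda/11$ is estimated as zero. The error is then the signal itself, which gives the lower bound. On the same event, the optimality conditions bound the error for every sparse signal. Hölder's inequality handles the complement.

## 3 Risk Bounds for Transductive Prediction

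Given a pilot estimate $\hat\beta$, put $r_q=(\mathbb E\|\hat\beta-\beta_0\|_q^4)^{1/4}$. Constants in $O(\cdot)$ depend only on $\kappa$, $C_{\min}$ and $C_{\max}$.

### 3.1 The Javanmard–Montanari (JM) Estimator

Following Javanmard and Montanari (2014), TM consider

$$\hat y_{\rm JM}=\langle x_\star,\hat\beta\rangle+\tfrac1nw^\top X^\top(y-X\hat\beta).$$

Here $w$ minimizes $w^\top\Sigma_nw$ subject to $\|\Sigma_nw-x_\star\|_\infty\le\lambda_w$, and $w=0$ if this program is infeasible. We call the estimator *capped* if $w$ is also set to zero when the minimum exceeds $V=9\kappa^2\|x_\star\|_2^2/C_{\min}$.

**Theorem 4.** Under Assumption 2, let $a>0$, $n\ge a^2\log(p\vee n)$ and

$$\lambda_w=8a\kappa^2\sqrt{C_{\max}/C_{\min}}\;\|x_\star\|_2\sqrt{\log(p\vee n)/n}.$$

Then the capped estimator satisfies

$$\mathcal R(\hat y_{\rm JM})=O\Big(\frac{\sigma^2x_\star^\top\Omega x_\star}{n}+r_1^2\big(\lambda_w^2+\|x_\star\|_\infty^2(p\vee n)^{1/2-a^2/4}\big)\Big).$$

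If $\lambda_w\ge\|x_\star\|_\infty$, then $\hat y_{\rm JM}=\langle x_\star,\hat\beta\rangle$.

TM's Theorem 3 asserts this bound without the cap. Their proof takes $w=0$ whenever $\Omega x_\star$ is infeasible, but other vectors may still be feasible. Appendix D proves Theorem 4 from the error decomposition they use, and gives an example in which the uncapped risk is infinite.

### 3.2 The Orthogonal Moment (OM) Estimator

This estimator adapts the method of Chernozhukov et al. (2018). Take $n=2m$ i.i.d. observations. As in TM's proof, normalize $\|x_\star\|_2=1$. Undoing the normalization multiplies the risk by $\|x_\star\|_2^2$.

Let the rows of $Q$ be an orthonormal basis of $x_\star^\perp$, and put $t_i=x_\star^\top x_i$ and $z_i=Qx_i$.

**Assumption 3 (Independent Residual).** We have $t_i=g_0^\top z_i+\eta_i$, where $\eta_i$ is centered, has variance $\sigma_\eta^2$, and is independent of $z_i$.

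Use the first $m$ observations to fit $\hat\beta$ and any regression $\hat g$ of $t$ on $z$. Put $\mu=\frac1m\sum_{i>m}t_i(t_i-\hat g(z_i))$. If $\mu\le\sigma_\eta^2/4$, set $\hat y_{\rm OM}=\langle x_\star,\hat\beta\rangle$. Otherwise set

$$\hat y_{\rm OM}=\frac1{m\mu}\sum_{i>m}(y_i-z_i^\top Q\hat\beta)(t_i-\hat g(z_i)).$$

**Theorem 5.** Under Assumptions 2 and 3, with $r_g=(\mathbb E(\hat g(z_n)-g_0^\top z_n)^4)^{1/4}$,

$$\mathcal R(\hat y_{\rm OM})=O\Big(\frac{\sigma^2}{\sigma_\eta^2n}+\frac{r_2^2r_g^2}{\sigma_\eta^4}+\frac{r_2^2\sigma_\eta^2+r_g^2\sigma^2}{\sigma_\eta^4n}\Big).$$

This is TM's Theorem 5. In Appendix E, one conditional use of Chebyshev's inequality replaces their sub-exponential and Marcinkiewicz–Zygmund estimates for $\mu$.

## 4 Discussion and Future Work

Up to constants, the Lasso's worst-case risk at a test point is attained by signals that it misses entirely, provided that this risk is finite. Rare designs can make the risk infinite, both for the Lasso and for the uncapped JM estimator. We have not optimized constants. It would be interesting to know how far the condition $n\gtrsim s^2\log p$ can be relaxed in the Lasso upper bound.

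## A Notation

In each proof, $\hat\beta$ is the estimate under discussion, $h=\hat\beta-\beta_0$ and $W=X^\top\epsilon/n$. For a random variable $Z$, put $|Z|_q=(\mathbb E|Z|^q)^{1/q}$. The letter $C$ denotes a universal constant that may change from line to line. We use the standard bounds (Wainwright, 2019, Ch. 2)

$$\Pr(|N(0,1)|>u)\le2e^{-u^2/2}\quad(u>0),\qquad \Pr(|\chi_n^2/n-1|>u)\le2e^{-nu^2/8}\quad(0<u<1). \tag{2}$$

## B Proofs for Section 2.1: Ridge Prediction

*Proof of Theorem 1.* Let $M=X^\top X+\lambda I$, so that $\mathbb Eh=-\lambda\,\mathbb E[M^{-1}]\beta_0$. By rotation invariance, $\mathbb E[M^{-1}]=cI$ for a scalar $c$. The Cauchy–Schwarz and Jensen inequalities give

$$c=\mathbb E(M^{-1})_{11}\ge\mathbb E[1/M_{11}]\ge1/(n+\lambda).$$

Now use $\mathbb E\langle x_\star,h\rangle^2\ge\langle x_\star,\mathbb Eh\rangle^2$. ∎

## C Proofs for Section 2.2: Lasso Prediction

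### C.1 Theorem 2

We may assume $s\le p$. Let $J$ index the $s$ entries of $x_\star$ of largest magnitude. Put $L=\log(2ep)$ and $c_1=6\cdot10^5$.

**Step 1: one event.** Define

$$G=\Big\{\max_{j,k}|(\Sigma_n-I)_{jk}|\le\frac1{40s}\Big\}\cap\big\{\|W\|_\infty\le0.9\lambda\big\}.$$

By polarization, the first condition holds if $|v^\top\Sigma_nv-1|\le1/(40s)$ for the $p^2$ unit vectors $e_j$ and $(e_j\pm e_k)/\sqrt2$, $j<k$. Each $v^\top\Sigma_nv$ is distributed as $\chi_n^2/n$. By (2), the first condition fails with probability at most $2p^2e^{-44L}$.

Given any $X$ satisfying the first condition, each $W_j$ is centered Gaussian with variance at most $1.025\,\sigma^2/n$. Since $n\lambda^2\ge117\sigma^2L$, the second condition then fails with probability at most $2pe^{-46L}$. Hence

$$\Pr(G^c)\le\tfrac12p^{-42}. \tag{3}$$

**Step 2: the lower bound.** Let $(\beta_0)_j=\frac\lambda{11}\operatorname{sign}((x_\star)_j)$ for $j\in J$, and let $\beta_0$ vanish elsewhere. On $G$,

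$$\|X^\top y/n\|_\infty=\|\Sigma_n\beta_0+W\|_\infty\le\frac{41}{40}\cdot\frac\lambda{11}+0.9\lambda<\lambda .$$

The Lasso objective at $\beta$ exceeds its value at $0$ by at least $(\lambda-\|X^\top y/n\|_\infty)\|\beta\|_1$. So $\hat\beta=0$ on $G$, and

$$R_{\rm small}\ge\Pr(G)\,\langle x_\star,\beta_0\rangle^2\ge\lambda^2\|x_\star\|_{(s)}^2/242 .$$

**Step 3: the upper bound on $G$.** Now let $\beta_0\in\mathbb B_0(s)$ be arbitrary, with support $S$. Comparing the objective at $\hat\beta$ and at $\beta_0$ gives

$$\tfrac12h^\top\Sigma_nh\le\langle W,h\rangle+\lambda(\|\beta_0\|_1-\|\hat\beta\|_1). \tag{4}$$

The left side is nonnegative, and $\|\beta_0\|_1-\|\hat\beta\|_1\le2\|h_S\|_1-\|h\|_1$. On $G$ it follows that

$$\|h\|_1\le20\|h_S\|_1\le20s\|h\|_\infty .$$

The optimality conditions give $\|W-\Sigma_nh\|_\infty\le\lambda$. So on $G$,

$$\|h\|_\infty\le\|\Sigma_nh\|_\infty+\frac{\|h\|_1}{40s}\le1.9\lambda+\tfrac12\|h\|_\infty,$$

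and hence $\|h\|_\infty\le4\lambda$. Entries of $x_\star$ outside $J$ have magnitude at most $\|x_\star\|_{(s)}/s$. Therefore, on $G$,

$$|\langle x_\star,h\rangle|\le\|x_\star\|_{(s)}\big(\|h\|_\infty+\|h\|_1/s\big)\le84\lambda\|x_\star\|_{(s)} .$$

**Step 4: the upper bound off $G$.** Put $H=\|h\|_1$. We claim that

$$|H|_{7/3}\le Cp^3\lambda\qquad\text{if }\|\beta_0\|_\infty\le\lambda\ \text{ or }\ n\ge p+4. \tag{5}$$

This suffices, because $|\langle x_\star,h\rangle|\le\|x_\star\|_{(s)}H$, and Hölder's inequality with (3) gives

$$\mathbb E[H^2\mathbf 1_{G^c}]\le|H|_{7/3}^2\,\Pr(G^c)^{1/7}\le C\lambda^2 .$$

To prove (5), let $P$ be the projection onto the column space of $X$, and put $N=\|P\epsilon\|_2^2/n$. Given $X$, the variable $nN/\sigma^2$ is a sum of at most $p$ squared standard Gaussians. Thus $|N|_{7/3}\le Cp\sigma^2/n\le Cp\lambda^2$. Since $\langle W,h\rangle=\langle P\epsilon,Xh\rangle/n\le N+\frac14h^\top\Sigma_nh$, inequality (4) yields

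$$\tfrac14h^\top\Sigma_nh\le N+\lambda(\|\beta_0\|_1-\|\hat\beta\|_1). \tag{6}$$

If $\|\beta_0\|_\infty\le\lambda$, then (6) gives $H\le\|\hat\beta\|_1+\|\beta_0\|_1\le N/\lambda+2p\lambda$, and (5) follows.

If $n\ge p+4$, put $T=\operatorname{tr}\Sigma_n^{-1}$. By (6),

$$H^2\le p\|h\|_2^2\le pT\,h^\top\Sigma_nh\le4pT(N+\lambda H),$$

so $H\le\max(N/\lambda,\,8pT\lambda)$. It remains to show that $|T|_{7/3}\le Cp^2$.

The quantity $n/(\Sigma_n^{-1})_{jj}$ is the squared distance from column $j$ of $X$ to the span of the other columns. It is therefore distributed as $\chi_k^2$, with $k=n-p+1\ge5$. A mean of $k$ numbers is the average of the means of its five-element subsets, so Jensen's inequality gives $|k/\chi_k^2|_{7/3}\le|5/\chi_5^2|_{7/3}$. The latter is finite because $7/3<5/2$. Since $n\le kp$, we obtain $|T|_{7/3}\le Cpn/k\le Cp^2$. ∎

### C.2 Proposition 3

Relabel the coordinates so that $(x_\star)_1\ne0$, and take $\beta_0=be_1$ with $b\ge0$. Write $X=[X_1,A]$.

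When the entries of $X$ have a joint density, the Lasso solution is almost surely unique (Tibshirani, 2013). Replacing $A$ by $-A$ preserves $y$ and the law of the data. It fixes $h_1$ and negates the other coordinates of $h$. Averaging over this symmetry gives

$$\mathbb E\langle x_\star,h\rangle^2\ge(x_\star)_1^2\,\mathbb Eh_1^2. \tag{7}$$

Write $X_1=Av+u$, where $v=A^+X_1$, the matrix $A^+$ is the pseudoinverse, and $u$ is orthogonal to the columns of $A$. Given $A$, the vectors $v$ and $u$ are independent centered Gaussians, and $\|u\|_2^2\sim\chi_k^2$ with $k=\max(n-p+1,0)\le4$. So the event $E=\{\|v\|_1\le1/2\}$ has positive probability and is independent of $\|u\|_2$.

Suppose that $E$ holds and $u^\top\epsilon\le0$. If $\hat\beta_1\le0$, then $|h_1|\ge b$. If $\hat\beta_1>0$, the optimality conditions for the residual $r=\epsilon-Xh$ give

$$n\lambda=X_1^\top r=v^\top A^\top r+u^\top\epsilon-\|u\|_2^2h_1\le\tfrac12n\lambda-\|u\|_2^2h_1 .$$

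In both cases $|h_1|\ge\min\{b,\,n\lambda/(2\|u\|_2^2)\}$, with the convention $1/0=\infty$. Since $\Pr(u^\top\epsilon\le0\mid X)\ge1/2$,

$$\mathbb Eh_1^2\ge\tfrac12\Pr(E)\;\mathbb E\Big[\min\Big\{b,\frac{n\lambda}{2\chi_k^2}\Big\}^2\Big].$$

For $k\le4$ we have $\mathbb E[(\chi_k^2)^{-2}]=\infty$. Letting $b\to\infty$ and using (7) proves the proposition. ∎

For $s=0$, apply (7) with $b=0$. By exchangeability, $\mathbb Eh_1^2=\mathbb E\|\hat\beta\|_2^2/p$. This is positive because $\Pr(\|W\|_\infty>\lambda)>0$. Hence $R_{\rm all}>0$, although $\|x_\star\|_{(0)}=0$.

## D Proofs for Section 3.1: The JM Estimator

*Proof of Theorem 4.* We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Thm. 2.10). If the $Z_i$ are independent and $\sum_i\mathbb E|Z_i|^k\le\frac{k!}2\nu c^{k-2}$ for all integers $k\ge2$, then

$$\Pr\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>\sqrt{2\nu u}+cu\Big)\le2e^{-u}.$$

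A sub-Gaussian variable with parameter $1$ has $2k$-th moment at most $2^{k+1}k!$. By Cauchy–Schwarz, $n$ independent products of two such variables satisfy the hypothesis with $\nu=16n$ and $c=2$. So for $\delta\le1$, their average is within $8\delta$ of its mean with probability at least $1-2e^{-n\delta^2/2}$.

Put $w_0=\Omega x_\star$ and $\delta=a\sqrt{\log(p\vee n)/n}$. The variables $x_i^\top w_0$ and $x_{ij}$ have sub-Gaussian parameters $\kappa(x_\star^\top\Omega x_\star)^{1/2}$ and $\kappa\sqrt{C_{\max}}$. Apply the preceding bound to $(x_i^\top w_0)x_{ij}$ for each $j$, and to $(x_i^\top w_0)^2$. Outside an event $B$ of probability at most $4(p\vee n)^{1-a^2/2}$, the vector $w_0$ is feasible and $w_0^\top\Sigma_nw_0\le V$. Consequently the capped $w$ always satisfies

$$w^\top\Sigma_nw\le V,\qquad\|x_\star-\Sigma_nw\|_\infty\le\lambda_w+\|x_\star\|_\infty\mathbf 1_B .$$

The prediction error is $\langle w,W\rangle+\langle x_\star-\Sigma_nw,h\rangle$. Conditioning on $X$ in the first term, and using Hölder and Cauchy–Schwarz in the second, we get

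$$\mathcal R(\hat y_{\rm JM})\le2\sigma^2V/n+4r_1^2\big(\lambda_w^2+\|x_\star\|_\infty^2\Pr(B)^{1/2}\big).$$

Since $V=O(x_\star^\top\Omega x_\star)$, this is the claimed bound. If $\lambda_w\ge\|x_\star\|_\infty$, then $0$ is feasible, so $Xw=0$ and the correction vanishes. ∎

*Failure without the cap.* Take $p=1$, $x_\star=1$, $\hat\beta=\beta_0=0$ and $N(0,\sigma^2)$ noise. Let $x_i=\pm e^{-1/U_i}$, with independent fair signs and $U_i$ uniform on $(0,1)$. These covariates are symmetric and bounded by $1/e$, so Assumption 2 holds.

For large $n$ we have $\lambda_w<1$, and then $w=(1-\lambda_w)/\Sigma_n$. The risk equals $\sigma^2(1-\lambda_w)^2\,\mathbb E[1/\Sigma_n]/n$. The event $\max_iU_i\le u$ shows that $\mathbb E[1/\Sigma_n]\ge u^ne^{2/u}$, which tends to infinity as $u\downarrow0$. So the risk is infinite, while the asserted bound is finite.

## E Proofs for Section 3.2: The OM Estimator

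*Proof of Theorem 5.* Write $\mathbb E_1$ and $\Pr_1$ for expectation and probability given the first half of the data. For an observation in the second half, put

$$F=z^\top Qh,\qquad D=\hat g(z)-g_0^\top z,\qquad d=(\mathbb E_1D^4)^{1/4}.$$

We have $\eta=(x_\star-Q^\top g_0)^\top x$, and this coefficient vector has norm at least $1$. Hence $C_{\min}\le\sigma_\eta^2\le\mathbb Et^2\le C_{\max}$, so powers of $\sigma_\eta$ may be absorbed into $O(\cdot)$. Sub-Gaussianity gives $\mathbb Et^4+\mathbb E\eta^4=O(1)$ and $\mathbb E_1F^4=O(\|h\|_2^4)$.

When $\mu>\sigma_\eta^2/4$, the prediction error is exactly $Z/\mu$, where $Z=\frac1m\sum_{i>m}(\epsilon_i-F_i)(\eta_i-D_i)$. Thus in all cases

$$(\hat y_{\rm OM}-\langle x_\star,\beta_0\rangle)^2\le16Z^2/\sigma_\eta^4+\|h\|_2^2\,\mathbf 1\{\mu\le\sigma_\eta^2/4\}. \tag{8}$$

The variables $\epsilon_i$, $\eta_i$ and $z_i$ are independent, and the first two are centered. Therefore

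$$\mathbb E_1Z^2\le(\mathbb E_1FD)^2+\tfrac1m\mathbb E_1\big[(\sigma^2+F^2)(\sigma_\eta^2+D^2)\big]=O\Big(\|h\|_2^2d^2+\frac{\sigma^2+\|h\|_2^2+\sigma^2d^2}n\Big).$$

Since $\mathbb E[t\eta]=\sigma_\eta^2$ and $\mu=\frac1m\sum_{i>m}t_i(\eta_i-D_i)$,

$$\mathbb E_1(\mu-\sigma_\eta^2)^2\le\tfrac2m\mathbb E[t^2\eta^2]+2\,\mathbb E_1[t^2D^2]=O(1/n+d^2).$$

Chebyshev's inequality gives $\Pr_1(\mu\le\sigma_\eta^2/4)=O(1/n+d^2)$. So the conditional expectation of the second term in (8) obeys the same bound as $\mathbb E_1Z^2$.

Finally, average over the first half of the data. Cauchy–Schwarz gives $\mathbb E[\|h\|_2^2d^2]\le r_2^2r_g^2$, $\mathbb E\|h\|_2^2\le r_2^2$ and $\mathbb Ed^2\le r_g^2$, and the theorem follows. ∎
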